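# Optimal Growth Conditions for the Panel Information Matrix Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The panel information matrix (PIM) test of Schumann (2026) has a central chi-square limit in models with fixed effects when $n/T^2\to0$. We determine how far this restriction can be relaxed. If the expected score is $s$-smooth in the fixed effect, a feasible modification is equivalent under the null to the infeasible target statistic whenever $n=o(T^{2s-2}(\log T)^{2s})$. It retains the local power of the original test against parameter heterogeneity. In logit and probit models, $n$ may therefore grow like any power of $T$. The condition is optimal, including the logarithm: for each non-integer $s>2$ there is a model in which, beyond it, no test with correct size detects these alternatives. Both results extend to the Bartlett identity of every order $k\ge2$. We also show that the uncorrected profile likelihood gives a valid test of order $k$ whenever $n/T^k\to0$, and we compute its noncentrality when $n/T^k\to\rho$.

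## 1. Introduction

Microeconometric panels usually contain far more individuals than periods, so a specification test must tolerate poorly estimated fixed effects. Schumann (2026) shows that the information matrix test of White (1982) does so better than the Wald test. By his Theorem 3.1, the profile likelihood version has a central $\chi^2$ limit if $n/T^2\to0$ and a noncentral one if $n/T^2\to\rho>0$. His bootstrap theory also requires $n=O(T^2)$. The version based on the target likelihood needs no growth condition, but it is generally infeasible. This leaves open how wide a panel can be before every feasible test falls short.

This paper answers that question. Let $s\ge2$ be the smoothness of the expected score in the fixed effect, and put
$$N_T=T^{s-1}(\log T)^s .$$
We construct a feasible PIM statistic whose null limit is central $\chi^2$ whenever $n=o(N_T^2)$. The test has nontrivial power when individual parameters deviate from a common value by $n^{-1/4}T^{-1/2}$. Three derivatives allow $n=o(T^4\log^6T)$, and infinitely smooth models allow any polynomial growth. Lagged outcomes and predetermined covariates are permitted. The statistic multiplies corrected scores from separate time blocks, so that its bias is the *square* of the bias of a score. For the $k$-th Bartlett identity, the condition becomes $n=o(N_T^k)$.

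These conditions cannot be weakened. For each non-integer $s>2$, we exhibit a model in which the null and the local alternatives are indistinguishable as soon as $n/N_T^k$ stays away from zero.

Our last result requires no correction. Schumann (2026, Remark 3.3) conjectures that tests of other Bartlett identities also have a bias of order $\sqrt n/T$, and leaves their analysis open. We prove that the bias at order $k$ is $O(\sqrt n/T^{k/2})$ and give its leading term in closed form. The case $k=2$ recovers his profile limit.

The link between the information matrix test and heterogeneity is due to Chesher (1984); see also Liang (1987) and Gu (2016). Pesaran and Yamagata (2008) test slope homogeneity in linear panels. Qian (2026) tests for heterogeneity in moment models, and Bei, Chesher and Rosen (2026) test binary response panels with fixed $T$. Tests of higher Bartlett identities were proposed by Chesher, Dhaene, Gouriéroux and Scaillet (1999). McCullagh and Tibshirani (1990) and DiCiccio, Martin, Stern and Young (1996) study the first two identities for the profile likelihood, and Mykland (1999) studies the consequences of violating higher ones.

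Our block scores build on bias corrections for estimation. These include Hahn and Newey (2004), Dhaene and Jochmans (2015), and especially the higher-order orthogonal moments of Waterman and Lindsay (1996), Bonhomme, Jochmans and Weidner (2024) and Bonhomme, Jochmans, Newey and Weidner (2026). Beyhum, Dhaene, Pakel and Weidner (2026) obtain exponentially small bias for average effects under regularity conditions. We take unbiased estimation of best polynomial approximations from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Removing diagonal terms from a quadratic form is also a standard device (Chen and Qin, 2010). To our knowledge, the threshold $N_T^k$ for testing and the all-orders result for the profile likelihood are new.

Section 2 defines the indicators and the block scores. Section 3 establishes the optimal growth condition, Section 4 treats the uncorrected profile likelihood, and Section 5 concludes. Appendices A–C contain assumptions, intermediate results and proofs. Appendix D works out the Neyman–Scott model.

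## 2. Pseudo-likelihoods and scores in panel data models with fixed effects

Given the past and a vector $X_{it}$ of covariates and lags, $Y_{it}$ has density $f(\cdot\mid X_{it};\phi_i)$. Here $\phi_i=(\theta_i,\alpha_i)\in\Theta\times\mathcal J\subset\mathbb R^p\times\mathbb R$, and we condition on the $\phi_i$. Write $\ell_{it}(\phi)=\log f(Y_{it}\mid X_{it};\phi)$ and $\ell_i=T^{-1}\sum_t\ell_{it}$. Subscripts $\theta$ and $\alpha$ denote derivatives, and $\dot\ell_{it}$ is the full gradient. All limits are taken as $n,T\to\infty$.

Let $J_{it}=\mathbb E\,\dot\ell_{it}(\phi_i)\dot\ell_{it}(\phi_i)'$, $J_i=T^{-1}\sum_tJ_{it}$ and $c_i=J_{i,\theta\alpha}/J_{i,\alpha\alpha}$. The efficient score and information are
$$e_{it}=\ell_{it\theta}(\phi_i)-c_i\ell_{it\alpha}(\phi_i),\qquad S_i=T^{-1/2}\sum_te_{it},\qquad I_i=\operatorname{var}S_i .$$

Fix $k\ge2$. We consider
$$\theta_i=\theta_0+r_n\xi_i,\qquad r_n=n^{-1/(2k)}T^{-1/2},\qquad |\xi_i|\le C,\qquad \sum_iI_i\xi_i=0. \tag{2.1}$$
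The null is $\xi_i\equiv0$. The last condition only normalizes $\theta_0$.

### 2.1 Profile and target indicators

Choose a set $\Gamma$ of $q$ multi-indices of order $k$. For a function $F$ on $\mathbb R^p$, put $[F]_\Gamma=(\partial^\gamma F(0))_{\gamma\in\Gamma}$. For a vector $x$, put $x^\Gamma=(x^\gamma)_{\gamma\in\Gamma}$. Let $\ell_i^{\mathfrak p}(\theta)=\max_\alpha\ell_i(\theta,\alpha)$, and let $\hat\theta^{\mathfrak p}$ maximize $\sum_i\ell_i^{\mathfrak p}$. The profile indicator of order $k$ is
$$D_i^{\mathfrak p}(\theta)=T^{-k/2}\big[\tau\mapsto\exp\{T\ell_i^{\mathfrak p}(\theta+\tau)-T\ell_i^{\mathfrak p}(\theta)\}\big]_\Gamma .$$
For $k=2$ it collects entries of $T\,\partial\ell_i^{\mathfrak p}(\partial\ell_i^{\mathfrak p})'+\partial^2\ell_i^{\mathfrak p}$, which is the PIM indicator. Any indicators $D_i$ define a statistic
$$\mathcal W=nD'\widehat V^{-1}D,\qquad D=\frac1n\sum_iD_i,\qquad \widehat V=\frac1n\sum_iD_iD_i'. \tag{2.2}$$

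Our benchmark uses the Hermite polynomials $H_i=[h\mapsto\exp(h'S_i-h'I_ih/2)]_\Gamma$. Define
$$Z_n=\frac1{\sqrt n}\sum_i(H_i-\mathbb EH_i),\qquad V_n=\frac1n\sum_i\mathbb EH_iH_i',\qquad \mu_n=\frac1n\sum_i(I_i\xi_i)^\Gamma .$$
For $k=2$, $H_i$ collects entries of $S_iS_i'-I_i$. Under the null, Schumann's target indicator at $\theta_0$ differs from $H_i$ by a centered term with variance $O(1/T)$. Hence, whenever his Lemmas 3.2(i) and 3.3 apply, his target statistic equals $Z_n'V_n^{-1}Z_n+o_p(1)$.

### 2.2 Corrected block scores

Suppose that $n=o(N_T^k)$. Choose integers $B\to\infty$ such that
$$B^2\le\log\min(n,T),\qquad B^{k(5s+2)}\le N_T^k/n. \tag{2.3}$$
Set
$$L=\lfloor T/B\rfloor,\quad m=\lfloor L/B\rfloor,\quad w=\Big(\frac{B\log T}m\Big)^{1/2},\quad K=\Big\lfloor\frac{\log T}B\Big\rfloor,\quad d=\lceil s\rceil-1 .$$
Cut each time series into $B$ consecutive blocks of length $L$. Each block consists, in this order, of a pilot segment of length $m$, a main segment of length $L-3m$, a correction segment of length $m$, and an unused gap of length $m$.

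The model supplies the conditional information matrix $J(x;\phi)$ and the expected score
$$\eta(x;\phi,\phi')=\int\partial_\phi\log f(y\mid x;\phi)\,f(y\mid x;\phi')\,dy .$$
For individual $i$, block $b$ and a value $\theta$, the score $\psi_{ib}(\theta)$ is computed in four steps.

1. Let $a$ maximize the likelihood of the pilot segment over $\alpha$, at $\theta$. Put $\hat J_t=J(X_{it};\theta,a)$ and $\eta_t(\delta)=\eta(X_{it};(\theta,a),(\theta,a+\delta))$. Let $\hat c=\sum\hat J_{t,\theta\alpha}/\sum\hat J_{t,\alpha\alpha}$, with sums over the pilot segment, and let $\Pi=(\mathrm{Id}_p,-\hat c)$.

2. Let $\hat e$ and $\Psi(\delta)$ be the averages of $\Pi\dot\ell_{it}(\theta,a)$ and $\Pi\eta_t(\delta)$ over the main segment. Let $P(\delta)=\sum_{j=0}^Kp_j\delta^j$ be the componentwise best uniform polynomial approximation of $\Psi$ on $[-w,w]$.

3. For a time interval $\mathcal I$, let $\hat\delta^{(1)}(\mathcal I)$ be the average of $\ell_{it\alpha}(\theta,a)/\hat J_{t,\alpha\alpha}$ over $\mathcal I$. Let $A_j(\mathcal I)$ be the average of the $j$-th Taylor coefficient at zero of $\eta_{t,\alpha}(\delta)/\hat J_{t,\alpha\alpha}$. Splitting $\mathcal I$ into consecutive, nearly equal parts $\mathcal I_0,\dots,\mathcal I_d$, define recursively
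$$\hat\delta^{(l+1)}(\mathcal I)=\hat\delta^{(1)}(\mathcal I_0)-\sum_{j=2}^dA_j(\mathcal I_0)\,\hat\delta^{(l)}(\mathcal I_1)\cdots\hat\delta^{(l)}(\mathcal I_j).$$
Apply $\hat\delta^{(d)}$ to $K$ consecutive, nearly equal pieces of the correction segment, and call the results $\hat\delta_1,\dots,\hat\delta_K$. Each of them estimates $\alpha_i-a$.

4. Put $Q=\sum_{j=0}^Kp_j\hat\delta_1\cdots\hat\delta_j$ and $\psi_{ib}(\theta)=\hat e-\operatorname{clip}Q$, where clip truncates each component to $[-1,1]$. If $[a-w,a+w]\not\subset\mathcal J$, put $\psi_{ib}(\theta)=\hat e$.

## 3. The IM test in wide panels

With $U_{ib}(\theta)=\sqrt T\,\psi_{ib}(\theta)/B$, the corrected indicator is
$$D_i^{\mathfrak c}(\theta)=\Big[h\mapsto\prod_{b=1}^B\{1+h'U_{ib}(\theta)\}\Big]_\Gamma .$$
For $k=2$ it collects entries of $\sum_{b\ne b'}U_{ib}U_{ib'}'$.

To estimate $\theta_0$, start from any $\check\theta=\theta_0+O_p(T^{-1/2})$. Let $\tilde\theta$ minimize $|\sum_{i,b}\psi_{ib}(\theta)|$ over the points of the grid $(r_n/B)\mathbb Z^p\cap\Theta$ that lie within $BT^{-1/2}$ of $\check\theta$. Let $\mathcal W^{\mathfrak c}$ be the statistic (2.2) formed from $D_i^{\mathfrak c}(\tilde\theta)$.

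We write $\mathcal W\approx\chi^2_q(\lambda_n)$ if the uniform distance between the two distribution functions tends to zero. The first lemma reduces each limit theorem to an expansion of the indicator.

**Lemma 3.1.** *Let Assumption A.1 hold. Suppose that $\sqrt nD=Z_n+\mu_n^*+o_p(1)$ for a bounded nonrandom sequence $\mu_n^*$, and that $n^{-1}\sum_i|D_i-H_i|^2=o_p(1)$. Then*
$$\mathcal W=(Z_n+\mu_n^*)'V_n^{-1}(Z_n+\mu_n^*)+o_p(1)\approx\chi_q^2(\mu_n^{*\prime}V_n^{-1}\mu_n^*).$$

The second lemma describes the block scores. Let $\bar e_{ib}$ be the average of $e_{it}$ over the main segment of block $b$. Let $\beta=(w/K)^s$, which is of order $B^{5s/2}(T\log T)^{-s/2}$.

**Lemma 3.2.** *Let Assumptions A.1, A.4 and A.5 and condition (2.3) hold. Uniformly in $i$, $b$ and $\Delta=\theta_i-\theta$ with $|\Delta|\le3BT^{-1/2}$, and for every $v\ge1$,*
$$|\mathbb E\psi_{ib}(\theta)-I_i\Delta|\le C(\beta+T^{-1/4}|\Delta|), \tag{3.1}$$
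$$\|\psi_{ib}(\theta)-\bar e_{ib}-I_i\Delta\|_v\le C_vT^{-3/4}. \tag{3.2}$$

These lemmas lead to the main result.

**Theorem 3.1.** *Let Assumptions A.1, A.2, A.4 and A.5 hold with smoothness $s\ge2$. If*
$$n=o\big(T^{k(s-1)}(\log T)^{ks}\big)$$
*and $B$ satisfies (2.3), then under (2.1)*
$$\mathcal W^{\mathfrak c}\approx\chi^2_q(\mu_n'V_n^{-1}\mu_n).$$
*Under the null, $\mathcal W^{\mathfrak c}=Z_n'V_n^{-1}Z_n+o_p(1)\overset d\to\chi^2_q$.*

For $k=2$, the permitted range strictly contains $n=O(T^2)$, even at $s=2$. Theorem 4.1 below shows that the original PIM test has the same noncentrality when $n/T^2\to0$. Thus no local power against (2.1) is given up. The next theorem shows that the range cannot be extended.

**Theorem 3.2.** *Let $k\ge2$ and let $s>2$ be non-integer. There is a static model with $p=1$, not depending on $(n,T)$, which satisfies Assumptions A.1, A.2, A.4 and A.5 for $|\theta_0|\le1/2$ and $|\alpha_i|\le1$, and has the following property.*

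*Suppose that $\liminf n/N_T^k>0$. Take any sequence of tests whose null rejection probability is at most $\pi+o(1)$, uniformly over these parameters. Then there are alternatives (2.1) with $\liminf\mu_n>0$ along which its power is at most $\pi+o(1)$.*

Hence no statistic satisfies the conclusion of Theorem 3.1 in this model outside the stated range. This is a worst-case statement. Particular models, such as the static logit, allow the fixed effects to be eliminated exactly.

**Remark 3.1.** A score bias $\beta$ is negligible for inference on $\theta$ if $nT\beta^2\to0$. Distinct blocks are nearly independent, so the indicator has bias of order $(\sqrt T\beta)^k$. The test therefore needs only $n(T\beta^2)^k\to0$. For the same reason, $\tilde\theta$ need not be $\sqrt{nT}$-consistent.

**Remark 3.2.** The corrected indicator omits within-block products. It is therefore not designed to detect misspecification that leaves every individual score centered. The power enhancement of Fan, Liao and Yao (2015) restores this sensitivity to fixed alternatives. For $k=2$, add
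$$\sqrt n\,\mathbf 1\{|D^{\mathfrak p}(\hat\theta^{\mathfrak p})|>\min(n,T)^{-1/4}\}$$
to $\mathcal W^{\mathfrak c}$. Suppose that the assumptions of Theorem 4.1 also hold. Then (C.9) and (C.10) give $D^{\mathfrak p}(\hat\theta^{\mathfrak p})=O_p(n^{-1/2}+T^{-1})$ under (2.1), so Theorem 3.1 is unaffected. The enhanced test rejects with probability tending to one whenever the original PIM indicator stays away from zero.

## 4. Bartlett tests without correction

We now turn to the statistic $\mathcal W^{\mathfrak p}$ formed from $D_i^{\mathfrak p}(\hat\theta^{\mathfrak p})$. The $k$-th derivative of the profile likelihood ratio has random size $T^{k/2}$. We show that its mean is bounded for every $k$.

For a curve $\tilde\alpha(\tau)$ with $\tilde\alpha(0)=\alpha_i$, write $\tilde\phi=(\theta_i+\tau,\tilde\alpha(\tau))$. Define expectation under $\tilde\phi$, as a formal power series in $\tau$, by
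$$\tilde{\mathbb E}X=\mathbb E\big[\exp\{T\ell_i(\tilde\phi)-T\ell_i(\phi_i)\}X\big].$$
Choose the curve so that $\tilde{\mathbb E}\,\ell_{i\alpha}(\phi_i)=0$. The proof below shows that this determines it uniquely. Put
$$F_0=-\tilde{\mathbb E}\,\ell_{i\alpha\alpha}(\phi_i),\qquad F_1=-\tilde{\mathbb E}\,\ell_{i\alpha\alpha}(\tilde\phi),\qquad F_{01}=T\,\tilde{\mathbb E}\,\ell_{i\alpha}(\phi_i)\ell_{i\alpha}(\tilde\phi),$$
and, for $u\in\mathbb R^p$,
$$\mathcal K_i(\tau;u)=\frac{\sqrt{F_0F_1}}{F_{01}}\,\exp\{-u'\,\tilde{\mathbb E}\,\ell_{i\theta}(\phi_i)\}. \tag{4.1}$$
The first factor resembles the adjustment in Severini's (1998) modified profile likelihood.

**Lemma 4.1.** *Let Assumptions A.1 and A.3 hold. There are events $\mathcal G_i$, whose complements have probability $O(T^{-M})$ for every $M$, such that*
$$\mathbb E\Big[\mathbf 1_{\mathcal G_i}\exp\{T\ell_i^{\mathfrak p}(\theta_i+u/T+\tau)-T\ell_i^{\mathfrak p}(\theta_i+u/T)\}\Big]=\mathcal K_i(\tau;u)+O(T^{-1/2}).$$
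*The identity is read coefficientwise for the Taylor series in $\tau$, up to order $k$. It holds uniformly in $i$ and bounded $u$. The coefficients of $\mathcal K_i$ are bounded, and $\partial_\tau\mathcal K_i(0;u)=\partial_\tau\mathcal K_i(0;0)-I_iu$.*

Let $u_n$ solve the linear equation $\sum_i\partial_\tau\mathcal K_i(0;u)=0$, and put $\kappa_n=n^{-1}\sum_i[\mathcal K_i(\cdot\,;u_n)]_\Gamma$.

**Theorem 4.1.** *Let Assumptions A.1–A.3 hold, with $\check\theta=\hat\theta^{\mathfrak p}$.*

*(i) If $n/T^k\to0$, then $\mathcal W^{\mathfrak p}\approx\chi^2_q(\mu_n'V_n^{-1}\mu_n)$ under (2.1). In particular, the null limit is $\chi_q^2$.*

*(ii) If $n/T^k\to\rho\in(0,\infty)$, then $\mathcal W^{\mathfrak p}\approx\chi^2_q(\rho\,\kappa_n'V_n^{-1}\kappa_n)$ under the null.*

Appendix D shows that the noncentrality in (ii) can be positive for every $k$. Raising $k$ buys robustness without any tuning, at the price of the slower detection rate $n^{-1/(2k)}T^{-1/2}$. Theorem 3.1 with $k=2$ avoids that price.

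## 5. Conclusion

The restriction $n/T^2\to0$ belongs to one choice of score and one Bartlett identity. With the profile score and the $k$-th identity, the boundary is $T^k$. With corrected block scores, it is $(T^{s-1}\log^sT)^k$, and no test can do better in general. These results are asymptotic, and we report no simulations. The corrected statistic needs long blocks, so its finite-sample tuning remains to be studied. Models with time effects are also left open.

## Appendix A. Assumptions

Constants $c,C>0$ do not depend on $i,t,n,T$. Moment bounds are imposed for every $v\ge1$. Probabilities may additionally be conditional on initial values and strictly exogenous covariates.

**Assumption A.1 (Sampling).**

(i) Individuals are independent. Each sequence $(Y_{it},X_{it})_t$ is strongly mixing, with coefficient at most $Ce^{-cj}$ at lag $j$.

(ii) $\Theta$ is compact and convex, and $\mathcal J$ is a compact interval. The $\phi_i$ satisfy (2.1) and lie at distance at least $c$ from the boundary.

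(iii) The scores $\dot\ell_{it}(\phi_i)$ have conditional mean zero, and $\|\dot\ell_{it}(\phi_i)\|_v\le C_v$.

(iv) $J_{i,\alpha\alpha}\ge c$, and the eigenvalues of $\bar I=n^{-1}\sum_iI_i$ and of $V_n$ are at least $c$.

**Assumption A.2 (Preliminary estimator).** $\check\theta-\theta_0=O_p(T^{-1/2})$.

This is weaker than the rate $O_p((nT)^{-1/2}+T^{-1})$ that Schumann (2026) assumes for $\hat\theta^{\mathfrak p}$. The next assumption is used for Section 4 and Remark 3.2.

**Assumption A.3 (Smooth likelihood).** $\ell_{it}$ is infinitely differentiable. For every multi-index $\nu\neq0$, we have $\|\sup_\phi|\partial^\nu\ell_{it}(\phi)|\|_v\le C_{\nu,v}$ and $\int\partial_\phi^\nu f\,dy=0$. Moreover, $\mathbb E\{\ell_i(\phi_i)-\ell_i(\theta_i,\alpha)\}\ge c(\alpha-\alpha_i)^2$ for all $\alpha\in\mathcal J$.

The remaining two assumptions are used for Section 3.

**Assumption A.4 (Smoothness $s$).** The following hold uniformly in $x$ and the parameters.

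(i) $\log f$ is twice continuously differentiable in $\phi$. Its first and second derivatives are bounded by an envelope $M(y,x)$ with $\int M^vf(y\mid x;\phi')\,dy\le C_v$.

(ii) The Kullback–Leibler divergence between $f(\cdot\mid x;\theta,\alpha)$ and $f(\cdot\mid x;\theta,\alpha')$ is at least $c(\alpha-\alpha')^2$. The matrix $J(x;\phi)$ is Lipschitz in $\phi$, and $J_{\alpha\alpha}(x;\phi)\ge c$.

(iii) The map $\phi'\mapsto\eta(x;\phi,\phi')$ has bounded first and second derivatives. At $\phi'=\phi$ it vanishes and has Jacobian $J(x;\phi)$. Its derivatives in $\alpha'$ up to order $d=\lceil s\rceil-1$ are bounded, and the last is Hölder with exponent $s-d$.

**Assumption A.5 (Stable information).** $|\sum_{t\in\mathcal I}(J_{it}-J_i)|\le CT^{2/3}$ for every time interval $\mathcal I$.

Assumption A.5 is trivial under stationarity given $\phi_i$. Static and dynamic logit and probit models with bounded covariates satisfy Assumption A.4 for every $s$. Our conditions are not nested with Schumann's. We need more moments and uniform bounds, but no identical distributions and no high-level assumption on remainders.

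## Appendix B. Intermediate results

A quantity is *negligible* if it is $O(T^{-M})$ for every $M$. We use the inequalities of Burkholder and Sobolev freely. We also use Davydov's inequality, $|\operatorname{cov}(U,U')|\le8\mathfrak a^{1/2}\|U\|_4\|U'\|_4$, where $\mathfrak a$ is the relevant mixing coefficient.

**Lemma B.1.** *Under Assumption A.1, consider sums over an interval $\mathcal I$ of functions of $(Y_{it},X_{it})$ with bounded moments of all orders. Their joint cumulants of any fixed order are $O(|\mathcal I|)$. After centering, their $L^v$ norms are $O(|\mathcal I|^{1/2})$.*

*Proof.* We follow Schumann (2026, Lemma B.1). Order the $j$ time indices in a cumulant and cut them at the largest gap $G$. The cumulant would vanish if the two groups were independent, so Davydov's inequality bounds it by $Ce^{-cG}$. At most $C|\mathcal I|(G+1)^{j-1}$ tuples have largest gap $G$. Summing over $G$ gives the first claim, and the moment–cumulant formula gives the second. ∎

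**Lemma B.2.** *(i) If $\Psi^{(d)}$ is Hölder with exponent $s-d$ and bounded constant, the best approximation of $\Psi$ of degree $K>d$ on $[-w,w]$ has error $O((w/K)^s)$.*

*(ii) If $|\sum_{j\le K}p_j\delta^j|\le1$ on $[-w,w]$, then $\sum_j|p_j|w^j\le C^K$.*

*Proof.* Part (i) is Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7), rescaled. For (ii), rescale to $[-1,1]$ and expand in Chebyshev polynomials. The expansion coefficients are at most 2 in absolute value. By the three-term recursion, the absolute coefficients of the $j$-th Chebyshev polynomial sum to at most $3^j$. ∎

**Lemma B.3.** *Consider $m$ martingale differences with bounded conditional moments of all orders, with $m$ and $w$ as in Section 2.2. For every fixed $c'>0$, the probability that their average exceeds $c'w$ in absolute value is negligible.*

*Proof.* Truncate at $m^{1/4}$ and recenter. The probability of any truncation and the change in conditional means are negligible. For increments bounded by $R$ with total conditional variance at most $\sigma^2$, Freedman (1975) bounds the upper tail of the sum at $x$ by $\exp\{-x^2/(2\sigma^2+2Rx)\}$. Since $m^{1/4}w\to0$, the resulting bound is $\exp(-cmw^2)=T^{-cB}$. ∎

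## Appendix C. Proofs

Throughout, $\varepsilon=T^{-1/2}$, and all bounds are uniform in $i$.

### C.1 Proof of Lemma 3.1

By Lemma B.1, the cumulants of $S_i$ beyond the second are $O(\varepsilon)$. Its moments thus equal those of $N(0,I_i)$ up to $O(\varepsilon)$. Let $H_i(\vartheta)$ denote $H_i$ with $S_i-I_i\vartheta$ in place of $S_i$. As polynomials in $\vartheta$,
$$\mathbb EH_i(\vartheta)=(-I_i\vartheta)^\Gamma+O(\varepsilon). \tag{C.1}$$
Hence $\operatorname{var}Z_n=V_n+o(1)$. The $H_i$ are independent with bounded moments, so Lyapunov's theorem gives $V_n^{-1/2}Z_n\overset d\to N(0,\mathrm{Id}_q)$. The law of large numbers and the Cauchy–Schwarz inequality give $\widehat V=V_n+o_p(1)$. The conclusion follows along every subsequence on which $V_n$ and $\mu_n^*$ converge, and therefore along the full sequence. ∎

### C.2 Proof of Lemma 3.2

Put $\delta=\alpha_i-a$. By (2.3),
$$w=T^{-1/2+o(1)},\qquad |\Delta|=o(w),\qquad K/m\le w^2,\qquad C^K=T^{o(1)}$$
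for every constant $C$.

*Step 1: the pilot.* Average $\ell_{it\alpha}(\theta_i,\alpha)$, minus its conditional mean, over the pilot segment. Apply Lemma B.3 on a grid in $\alpha$ of mesh $1/T$, and also to the centered envelope $M$. Outside an event of negligible probability, the average envelope is bounded and the centered score average is at most $cw/2$, uniformly in $\alpha$.

Integrate in $\alpha$ and use Assumption A.4(i)–(ii). The pilot average of $\ell_{it}(\theta,\alpha)-\ell_{it}(\theta,\alpha_i)$ is then at most
$$-c(\alpha-\alpha_i)^2+|\alpha-\alpha_i|\,(cw/2+C|\Delta|).$$
This is negative if $|\alpha-\alpha_i|>w$. So the event $\mathcal E=\{|\delta|\le w\}$ fails with negligible probability.

Since $\psi_{ib}$ has bounded moments, we work on $\mathcal E$ from now on. This event is determined by the pilot segment. On it, $[a-w,a+w]\subset\mathcal J$ for large $T$.

*Step 2: the main segment.* For $t$ after the pilot segment, Assumption A.4 shows that the conditional mean of $\dot\ell_{it}(\theta,a)$ is
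$$\eta_t(\delta)+J_{\cdot\theta}(X_{it};\phi_i)\Delta+O(w|\Delta|). \tag{C.2}$$
Therefore
$$\hat e=\mathcal M+\Psi(\delta)+\hat I\Delta+O(w|\Delta|). \tag{C.3}$$
Here $\mathcal M$ is an average of martingale differences, with mean zero given the pilot segment. The matrix $\hat I$ is the main-segment average of $\Pi J_{\cdot\theta}(X_{it};\phi_i)$.

By Lemma B.1 and Assumption A.5, the pilot and main averages of $J(X_{it};\phi_i)$ are within $T^{-1/3+o(1)}$ of $J_i$ in $L^v$. Replacing $J(X_{it};\phi_i)$ by $\hat J_t$ costs $O(w)$. Also $(\mathrm{Id}_p,-c_i)J_i=(I_i,0)$. It follows that
$$\|\hat c-c_i\|_v+\|\hat I-I_i\|_v+\|\Psi'(0)\|_v\le T^{-1/3+o(1)}. \tag{C.4}$$
Burkholder's inequality now gives $\|\mathcal M-\bar e_{ib}\|_v\le T^{-5/6+o(1)}$.

*Step 3: the estimates of $\delta$.* Condition on the history preceding an interval $\mathcal I$ of length at least $cm/K$. We claim that, for $l\le d$, $\hat\delta^{(l)}(\mathcal I)$ has conditional $L^v$ norm at most $C_vw$, and conditional bias at most
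$$C(w^{l+1}+w^s+|\Delta|).$$

By (C.2), the conditional mean of each summand in $\hat\delta^{(1)}(\mathcal I)$ is a Taylor polynomial in $\delta$ plus $O(w^s+|\Delta|)$. These polynomials average to $\delta+\sum_{j=2}^dA_j(\mathcal I)\delta^j$, with bounded $A_j$. The martingale part has norm $O(\sqrt{K/m})=O(w)$. This proves the claim for $l=1$.

For estimates $x_1,\dots,x_j$ from consecutive intervals, use the identity
$$x_1\cdots x_j-\delta^j=\sum_{r=1}^jx_1\cdots x_{r-1}(x_r-\delta)\delta^{j-r}. \tag{C.5}$$
Condition successively, from the last interval backwards. If each factor has conditional bias at most $b_*$, the product has bias at most $j(Cw)^{j-1}b_*$ and $L^v$ norm at most $(C_vw)^j$.

The coefficient $A_j(\mathcal I_0)$ is known before $\mathcal I_1$ begins, and only $j\ge2$ occurs in the recursion. So the bias at level $l+1$ is at most $C(w^s+|\Delta|)$ plus $Cw$ times the bias at level $l$. This proves the claim. Since $d+1\ge s$, each $\hat\delta_j$ has conditional bias $O(w^s+|\Delta|)$.

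*Step 4: the correction.* We have $\Psi(\delta)-\Psi'(0)\delta=O(w^2)$ on $[-w,w]$. The best approximation of this function is $P(\delta)-\Psi'(0)\delta$, which is thus also $O(w^2)$. Lemma B.2 yields
$$|\Psi(\delta)-P(\delta)|\le C\beta,\qquad \sum_j|p_j|w^j\le w\,\Xi,\qquad \Xi=|\Psi'(0)|+C^Kw .$$
By (C.4), $\|\Xi\|_v\le T^{-1/3+o(1)}$. The $p_j$ are known at the end of the main segment, so Step 3 and (C.5) give
$$\|Q\|_v\le C_v^Kw\|\Xi\|_v\le T^{-5/6+o(1)},$$
$$|\mathbb E\,\mathbf 1_{\mathcal E}\{Q-P(\delta)\}|\le KC^K\|\Xi\|_1(w^s+|\Delta|)\le C(\beta+T^{-1/4}|\Delta|).$$
The last inequality uses $w^s=K^s\beta$. Clipping changes the mean by at most $C\|Q\|_v^v$ for every $v$, which is negligible.

Combining these bounds with (C.3) and (C.4) proves (3.1). They also prove (3.2), because $|\Psi(\delta)|\le w\Xi$. ∎

### C.3 Proof of Theorem 3.1

Condition (2.3) implies $\beta\le Cr_n/B$. Also, $n$ is bounded by a power of $T$.

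*Step 1: the estimator.* Let $\bar\psi=(nB)^{-1}\sum_{i,b}\psi_{ib}$. For $|\theta-\theta_0|\le2B\varepsilon$, (3.1) and $\sum_iI_i\xi_i=0$ give
$$\mathbb E\bar\psi(\theta)=-\bar I(\theta-\theta_0)+O\big(r_n/B+T^{-1/4}|\theta-\theta_0|\big).$$
By (3.2) and independence across individuals, $\|\bar\psi-\mathbb E\bar\psi\|_v\le C_v(nT)^{-1/2}$.

This ball contains $O((B^2n)^p)$ grid points. The largest deviation over them is therefore $O_p((B^2n)^{p/v}(nT)^{-1/2})$, which is $o_p(r_n/B)$ for large $v$.

With probability tending to one, the search region lies in the ball and contains a grid point nearest to $\theta_0$. Comparison with that point gives $|\tilde\theta-\theta_0|\le Cr_n/B$. So $\tilde\theta$ takes one of boundedly many nonrandom values. As in Le Cam's discretization argument, it now suffices to treat a nonrandom $\theta$ with $|\theta-\theta_0|\le Cr_n/B$.

*Step 2: fluctuations.* Put $X_b=\sqrt T\,\bar e_{ib}/B$. Then $\|X_b\|_v\le C_vB^{-1/2}$, and (3.2) gives $\|U_{ib}-X_b\|_v=o(1/B)$. The main segments cover all but a fraction $O(1/B)$ of the periods, so $\|\sum_bX_b-S_i\|_v\to0$.

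By Assumption A.5, $\sum_bX_bX_b'$ has mean $I_i+o(1)$. Its variance is $O(1/B)$, since the gaps make covariances between blocks negligible. It is bounded in every $L^v$, so interpolation gives $\|\sum_bX_bX_b'-I_i\|_v\to0$. Power sums of order $j\ge3$ have norm $O(B^{1-j/2})$. Therefore
$$\sum_b\log(1+h'U_{ib})=h'S_i-\tfrac12h'I_ih+o(1)$$
coefficientwise in every $L^v$, up to order $k$. Exponentiating gives $\max_i\|D_i^{\mathfrak c}(\theta)-H_i\|_2\to0$. By independence,
$$\sqrt n\,\{D^{\mathfrak c}(\theta)-\mathbb ED^{\mathfrak c}(\theta)\}=Z_n+o_p(1).$$

*Step 3: the mean.* By (3.1),
$$\mathbb EU_{ib}=B^{-1}n^{-1/(2k)}\{I_i\xi_i+O(1/B)\}.$$
Each component of $D_i^{\mathfrak c}$ is a sum of $B(B-1)\cdots(B-k+1)$ products over $k$ distinct blocks. By Davydov's inequality, the expectation of each product factorizes up to a negligible error. Hence
$$\sqrt n\,\mathbb ED_i^{\mathfrak c}(\theta)=(I_i\xi_i)^\Gamma+O(1/B).$$
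Lemma 3.1 with $\mu_n^*=\mu_n$ completes the proof. ∎

### C.4 Proof of Theorem 3.2

*Step 1: the model.* Let $R=10k+1$ or $10k+3$; all that matters is that $R$ is odd and exceeds $8k$. Put $\omega_l=2\pi R^l$ and
$$g(\alpha)=\sum_{l\ge0}\omega_l^{-s}\cos(\omega_l\alpha).$$
This Weierstrass function has $d\ge2$ bounded derivatives. Splitting the series at $\omega_l|\alpha-\alpha'|=1$ shows that $g^{(d)}$ is Hölder with exponent $s-d\in(0,1)$.

Take $\Theta=[-1,1]$ and $\mathcal J=[-2,2]$. Independently over $i$ and $t$, let
$$Y_{it}\sim N\big((\alpha_i,\ \theta_i+g(\alpha_i))',\ \mathrm{Id}_2\big).$$
Then $\eta_\theta=\theta'-\theta+g(\alpha')-g(\alpha)$ and $\eta_\alpha=\alpha'-\alpha+g'(\alpha)\eta_\theta$. Moreover, $I_i=1/(1+g'(\alpha_i)^2)$ and $V_n=k!\,n^{-1}\sum_iI_i^k$. Assumptions A.1, A.4 and A.5 follow directly. The time averages $\bar Y_i$ are sufficient, and $\check\theta=\bar Y_{1,2}-g(\bar Y_{1,1})$ satisfies Assumption A.2.

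*Step 2: the critical frequency.* Fix a small $c_0\in(0,1)$. Let $j$ be the least index with $A:=\omega_j^{-s}\le c_0r_n$, and put $\omega=\omega_j$. Then $A\ge c_0R^{-s}r_n$ eventually.

The function $n^{1/k}/(\log n)^s$ is eventually increasing. Hence $n\ge cN_T^k$ implies $n^{1/k}\ge c'T^{s-1}(\log n)^s$. Since $\omega^2\ge c_0^{-2/s}(n^{1/k}T)^{1/s}$, we obtain
$$T\log n/\omega^2\le Cc_0^{2/s}. \tag{C.6}$$

Split $g=g^-+g^+$ into the terms with $l<j$ and those with $l\ge j$. The function $g^+$ has period $2\pi/\omega$. Because $R$ is odd, $g^+(0)\ge A$ and $g^+(\pi/\omega)\le-A$. So for each $z\in\{1,-1/2,0\}$, there is a lattice $\mathcal L_z$ of spacing $2\pi/\omega$ on which $g^+=Az$.

Let $\varpi$ be the $N(0,1/(8\log n))$ density. Let $\mathsf P_z$ be the law on $\mathcal L_z\cap[-1,1]$ with weights proportional to $\varpi$. Draw independent $\zeta_i$, equal to $1$ with probability $1/3$ and to $-1/2$ otherwise. Define two priors, each independent across individuals:

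- Under the null prior, $\theta_i=0$ and $\alpha_i\sim\mathsf P_{\zeta_i}$.
- Under the alternative prior, $\theta_i=A\zeta_i$ and $\alpha_i\sim\mathsf P_0$, independently of $\zeta_i$.

Under both priors, $Y_{it}$ has mean $(\alpha_i,\ A\zeta_i+g^-(\alpha_i))'$. Only the lattice differs.

*Step 3: the lattice cannot be detected.* Fix $\zeta_i=\zeta$, and let $\mathsf n_T$ be the $N(0,1/T)$ density. For $y\in\mathbb R^2$, the function
$$F_y(\alpha)=\varpi(\alpha)\,\mathsf n_T(y_1-\alpha)\,\mathsf n_T(y_2-A\zeta-g^-(\alpha))$$
is entire, with Gaussian decay in horizontal strips.

Put $\upsilon=4\log n/\omega$, which tends to zero. Separating the frequencies with $\omega_l\upsilon\le1$ from the others gives, for real $x$,
$$|\operatorname{Im}g^-(x\pm\mathrm i\upsilon)|\le\sum_{l<j}\omega_l^{-s}\sinh(\omega_l\upsilon)\le C\upsilon+C\upsilon^sn^{4/R}.$$
Here $\sqrt T\,\upsilon^sn^{4/R}\le(4\log n)^sn^{4/R-1/(2k)}\to0$. Also, $|\mathsf n_T(x+\mathrm ix')|=\mathsf n_T(x)e^{Tx'^2/2}$. By (C.6), if $c_0$ is small, then eventually
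$$\iint|F_y(x\pm\mathrm i\upsilon)|\,dx\,dy\le\exp\{4\upsilon^2\log n+CT\upsilon^2+o(1)\}\le n .$$

Apply Poisson summation, and shift the contour of each Fourier integral by $\pm\mathrm i\upsilon$. For every lattice $\mathcal L$ of spacing $2\pi/\omega$, this gives
$$\int\Big|\frac{2\pi}\omega\sum_{\alpha\in\mathcal L}F_y(\alpha)-\int F_y(\alpha)\,d\alpha\Big|\,dy\le2n\sum_{l\ge1}e^{-l\omega\upsilon}=O(n^{-3}).$$
Integrating over $y$ shows that the weights $2\pi\varpi(\alpha)/\omega$ sum to $1+O(n^{-3})$. Their total outside $[-1,1]$ is $O(n^{-3})$, by the Gaussian tail bound.

The two laws of $\bar Y_i$ are thus within $O(n^{-3})$ in total variation. By sufficiency and independence, the two laws of the full sample are within $O(n^{-2})$. Consequently, the power of the test, averaged over the alternative prior, is at most $\pi+o(1)$.

*Step 4: the alternatives have the form (2.1).* Under the alternative prior, $I_i$ is independent of $\zeta_i$ and $\mathbb E\zeta_i=0$. Hence $\theta_0:=A\sum_iI_i\zeta_i/\sum_iI_i=o_p(A)$. The variables $\xi_i=(\theta_i-\theta_0)/r_n$ satisfy (2.1), and
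$$\mu_n=(A/r_n)^k\Big\{\mathbb E\zeta_1^k\,\frac1n\sum_iI_i^k+o_p(1)\Big\}.$$
Since $\mathbb E\zeta_1^k=\frac13+\frac23(-\frac12)^k\ge\frac14$, we have $\mu_n\ge c$ with prior probability tending to one. Some configuration in that event has power at most $\pi+o(1)$. ∎

### C.5 Proof of Lemma 4.1

We compute with *jets*, that is, polynomials in $\tau$ modulo terms of degree above $k$. Bounds on jets are coefficientwise. We use two elementary facts:

- A jet with zero constant term has vanishing $(k+1)$-th power.
- If a bounded jet has constant term $O(T^{-1/3})$, its $N$-th power is $O(T^{-(N-k)/3})$.

*Step 1: the good event.* Let $\mathcal G_i$ be the event that $\sup_\phi|\partial^\nu(\ell_i-\mathbb E\ell_i)|\le T^{-1/3}$ for $1\le|\nu|\le N_0$. Here $N_0$ is a large constant depending on $k$ and $p$. By Lemma B.1 and Sobolev's inequality, these suprema are $O(\varepsilon)$ in every $L^v$. So $\mathcal G_i$ fails with negligible probability.

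On $\mathcal G_i$, and for $|\theta-\theta_i|\le C\varepsilon$, Assumption A.3 gives
$$\ell_i(\theta,\alpha)-\ell_i(\theta,\alpha_i)\le-c(\alpha-\alpha_i)^2+CT^{-1/3}|\alpha-\alpha_i|.$$
Every maximizer $\hat\alpha(\theta)$ is therefore within $O(T^{-1/3})$ of $\alpha_i$. In that region $\ell_{i\alpha\alpha}\le-c/2$. Hence $\hat\alpha(\theta)$ is unique and has bounded derivatives of the orders needed.

*Step 2: the tilted expectation.* Since $\int\partial^\nu f\,dy=0$, we have $\mathbb E\exp\{T\ell_i(\phi)-T\ell_i(\phi_i)\}=1$ as a formal series in $\phi-\phi_i$. To see this, apply the product rule and condition on the history before the last differentiated period. Differentiating this identity gives, for any curve,
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}\,\dot\ell_i(\tilde\phi)=0,\qquad T\,\tilde{\mathbb E}\,\ell_{i\alpha}(\tilde\phi)^2=F_1 .$$

Put $\Lambda=T\ell_i(\tilde\phi)-T\ell_i(\phi_i)$, and suppose that the curve has bounded coefficients. Let $X_1,\dots,X_r$ be sums over $t$ of period terms with bounded moments. Their cumulants under $\tilde{\mathbb E}$ are
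$$\widetilde{\operatorname{cum}}(X_1,\dots,X_r)=\sum_{j=0}^k\frac1{j!}\operatorname{cum}(X_1,\dots,X_r,\underbrace{\Lambda,\dots,\Lambda}_{j})=O(T), \tag{C.7}$$
by Lemma B.1.

In particular, $\tilde{\mathbb E}\,\ell_{i\alpha}(\phi_i)$ is a series in $(\tau,\tilde\alpha-\alpha_i)$ with bounded coefficients. Its constant term is zero, and its linear part is $J_{i,\alpha\theta}\tau+J_{i,\alpha\alpha}(\tilde\alpha-\alpha_i)$. Setting it to zero determines $\tilde\alpha=\alpha_i-c_i'\tau+\cdots$ degree by degree, with bounded coefficients.

It follows that $\sigma:=\tilde{\mathbb E}\,\ell_{i\theta}(\phi_i)$ has linear part $I_i\tau$. The jets $F_0,F_1,F_{01}$ are bounded and have constant term $J_{i,\alpha\alpha}$. This proves the last sentence of the lemma.

*Step 3: change of measure.* Put $\theta_u=\theta_i+u/T$. The jet inside the expectation in the lemma equals $e^\Lambda e^{C_u}e^{G_1-G_0}$, where
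$$G_1=T\{\ell_i^{\mathfrak p}(\theta_u+\tau)-\ell_i(\theta_u+\tau,\tilde\alpha)\},\qquad G_0=T\{\ell_i^{\mathfrak p}(\theta_u)-\ell_i(\theta_u,\alpha_i)\},$$
$$C_u=u'\int_0^1\{\ell_{i\theta}(\theta_{xu}+\tau,\tilde\alpha)-\ell_{i\theta}(\theta_{xu},\alpha_i)\}\,dx .$$
Both $C_u$ and $G_1-G_0$ have zero constant term. Their exponential series can therefore be cut at degree $2k$ without error. The jet $C_u$ is a time average, and Step 2 gives $\tilde{\mathbb E}C_u=-u'\sigma+O(1/T)$.

*Step 4: polynomial approximation of $G_0$ and $G_1$.* Work at either of the points $(\theta_u+\tau,\tilde\alpha)$ and $(\theta_u,\alpha_i)$. Let $x_j$ be the $j$-th $\alpha$-derivative of $\ell_i$ there. Let $y$ be the difference between $\hat\alpha$ and the second coordinate of the point. On $\mathcal G_i$, $y$ is a bounded jet with constant term $O(T^{-1/3})$. Taylor's formula gives
$$0=\sum_{j=1}^N\frac{x_jy^{j-1}}{(j-1)!}+y^NO(1),\qquad \frac GT=\sum_{j=1}^N\frac{x_jy^j}{j!}+y^NO(1),$$
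where $G$ is the corresponding gap $G_1$ or $G_0$.

Invert the first series and substitute into the second. Up to $y^NO(1)$, $G/T$ equals $-x_1^2/(2x_2)$ plus $x_1^3$ times a polynomial in $x_1,1/x_2,x_3,\dots,x_N$.

Next, expand $1/x_2$ around $\tilde{\mathbb E}x_2$ in a geometric series of $N$ terms. The difference $x_2-\tilde{\mathbb E}x_2$ is also bounded, with constant term $O(T^{-1/3})$. Put $z_1=\sqrt T\,x_1$ and $z_j=\sqrt T(x_j-\tilde{\mathbb E}x_j)$ for $j\ge2$. On $\mathcal G_i$ we obtain
$$G=z_1^2\,\mathcal Q(\varepsilon z_1,\dots,\varepsilon z_N)+O(T^{1-(N-k)/3}).$$
Here $\mathcal Q$ is a polynomial with bounded nonrandom jet coefficients, and $\mathcal Q(0)=-1/(2\tilde{\mathbb E}x_2)$.

Insert these approximations into the truncated exponential series of Step 3. On $\mathcal G_i$, all other factors are bounded by a power of $T$ that depends only on $k$. So for large $N$ the error is $O(\varepsilon)$. The resulting polynomial has moments of polynomial order in $T$. We may therefore remove $\mathbf 1_{\mathcal G_i}$ at negligible cost.

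*Step 5: Gaussian evaluation.* It remains to apply $\tilde{\mathbb E}$ to a polynomial in the $z_j$ at both points and in $z_C=\sqrt T(C_u-\tilde{\mathbb E}C_u)$. The variable $z_C$ enters only as $\varepsilon z_C$.

At $u=0$, the two versions of $z_1$ have $\tilde{\mathbb E}$-mean zero. One does so by the score identity, and the other by the choice of curve. For bounded $u$, their means are $O(\varepsilon)$. By (C.7), the second cumulants of all the $z$'s are bounded, and their higher cumulants are $O(\varepsilon)$.

Thus every monomial has bounded expectation, given up to $O(\varepsilon)$ by the Gaussian pairing formula. Terms that carry a factor $\varepsilon$ contribute $O(\varepsilon)$. Setting $u=0$ in the covariances and in $\mathcal Q(0)$ costs $O(1/T)$.

The required expectation is consequently $e^{-u'\sigma}\sum_{j\le2k}\mathfrak m_j/j!+O(\varepsilon)$. Here $\mathfrak m_j$ is the formal Gaussian moment of $(z'\mathsf Az/2)^j$ under covariance $\Sigma$, where
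$$\mathsf A=\begin{pmatrix}1/F_1&0\\0&-1/F_0\end{pmatrix},\qquad\Sigma=\begin{pmatrix}F_1&F_{01}\\F_{01}&T\tilde{\mathbb E}\,\ell_{i\alpha}(\phi_i)^2\end{pmatrix}.$$

The Gaussian identity $\sum_jx^j\mathfrak m_j/j!=\det(\mathrm{Id}-x\Sigma\mathsf A)^{-1/2}$ is polynomial in the matrix entries at each order in $x$. It therefore holds for jets. All entries of $\Sigma$ have constant term $J_{i,\alpha\alpha}$, so the trace and determinant of $\Sigma\mathsf A$ have zero constant term. The series in $x$ thus ends at degree $2k$, and we may set $x=1$.

The upper left entry of $\mathrm{Id}-\Sigma\mathsf A$ is zero, so its determinant is $F_{01}^2/(F_0F_1)$. This gives (4.1). ∎

### C.6 Proof of Theorem 4.1

Steps 1 and 2 require only that $n$ be bounded by a power of $T$. Then all $\mathcal G_i$ hold simultaneously with probability tending to one. Define
$$\bar D_i(\vartheta)=\mathbf 1_{\mathcal G_i}D_i^{\mathfrak p}(\theta_i+\varepsilon\vartheta),\qquad d_i(\vartheta)=\mathbb E\bar D_i(\vartheta),$$
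for $\vartheta$ in an arbitrary fixed ball.

*Step 1: the mean function.* On $\mathcal G_i$, $|\hat\alpha(\theta_i)-\alpha_i|\le C|\ell_{i\alpha}(\phi_i)|$. Taylor expansion and Lemma B.1 give, on this event,
$$\sqrt T\,\partial\ell_i^{\mathfrak p}(\theta_i+\varepsilon\vartheta)=S_i-I_i\vartheta+O(\varepsilon),\qquad\partial^2\ell_i^{\mathfrak p}(\theta_i+\varepsilon\vartheta)=-I_i+O(\varepsilon). \tag{C.8}$$
The suprema of the errors over $\vartheta$ have the stated order in every $L^v$. For $j\ge3$, the $j$-th derivative of $T\ell_i^{\mathfrak p}(\theta_i+\varepsilon\vartheta)$ in $\vartheta$ is $O(\varepsilon^{j-2})$.

Hence $\bar D_i(\vartheta)-H_i(\vartheta)=O(\varepsilon)$ in the same sense, together with its derivatives up to order $k+p+1$. By (C.1), the function $d_i(\vartheta)-(-I_i\vartheta)^\Gamma$ and its derivatives are $O(\varepsilon)$.

By Lemma 4.1, this function is $O(\varepsilon^k)$ on $|\vartheta|\le\varepsilon$. Its Taylor polynomial of degree $k-2$ has remainder $O(\varepsilon|\vartheta|^{k-1})$, so that polynomial is also $O(\varepsilon^k)$ on this small ball. By equivalence of norms on polynomials, its coefficients of degree $j$ are $O(\varepsilon^{k-j})$. Therefore
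$$|d_i(\vartheta)-(-I_i\vartheta)^\Gamma|\le C\varepsilon(\varepsilon+|\vartheta|)^{k-1}. \tag{C.9}$$

*Step 2: substituting the estimator.* Put $\hat\vartheta=\sqrt T(\hat\theta^{\mathfrak p}-\theta_0)$ and $h_i=n^{-1/(2k)}\xi_i$. By Assumption A.2, $\hat\vartheta=O_p(1)$. The first-order condition, (C.8) and $\sum_iI_ih_i=0$ sharpen this to $\hat\vartheta=O_p(n^{-1/2}+\varepsilon)$.

Consider the process $\vartheta\mapsto n^{-1/2}\sum_i(\bar D_i-d_i)(\vartheta-h_i)$. Its derivatives up to order $p+1$ are bounded in $L^2$. By Sobolev's inequality, its Lipschitz constant is $O_p(1)$. At $\vartheta=0$ it equals $Z_n+o_p(1)$, because $\max_i\|\bar D_i(-h_i)-H_i\|_2\to0$. Thus
$$\sqrt n\,D^{\mathfrak p}(\hat\theta^{\mathfrak p})=Z_n+\frac1{\sqrt n}\sum_id_i(\hat\vartheta-h_i)+o_p(1). \tag{C.10}$$
The uniform approximation in Step 1 also gives $n^{-1}\sum_i|D_i^{\mathfrak p}(\hat\theta^{\mathfrak p})-H_i|^2=o_p(1)$.

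*Step 3: part (i).* If $n/T^k\to0$, then $\varepsilon$ and $\hat\vartheta$ are $o_p(n^{-1/(2k)})$. By (C.9), the middle term in (C.10) is $\mu_n+o_p(1)$. Apply Lemma 3.1.

*Step 4: part (ii).* Now $h_i=0$ and $n/T\to\infty$, so $\hat u=T(\hat\theta^{\mathfrak p}-\theta_0)=O_p(1)$. Apply the Sobolev argument of Step 2 to the profile score. Together with the first-order coefficients in Lemma 4.1, it turns the first-order condition into
$$0=O_p(n^{-1/2})+\varepsilon\Big\{\frac1n\sum_i\partial_\tau\mathcal K_i(0;\hat u)+O_p(\varepsilon)\Big\}.$$
Hence $\hat u=u_n+o_p(1)$. By the coefficients of order $k$ in Lemma 4.1, the middle term in (C.10) is
$$\sqrt n\,\varepsilon^k\{\kappa_n+o_p(1)\}=\sqrt\rho\,\kappa_n+o_p(1).$$
Lemma 3.1 completes the proof. ∎

## Appendix D. Example: Neyman–Scott

Let $Y_{it}\sim N(\alpha_i,\theta)$ independently, with $\theta_0=1$. Then $\tilde\alpha\equiv\alpha_i$ and
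$$F_0=F_{01}=1,\qquad F_1=(1+\tau)^{-1},\qquad\tilde{\mathbb E}\,\ell_{i\theta}(\phi_i)=\tau/2 .$$
Formula (4.1) gives $\mathcal K_i(\tau;u)=(1+\tau)^{-1/2}e^{-u\tau/2}$. Thus $u_n=-1$, which matches the familiar bias $-1/T$ of $\hat\theta^{\mathfrak p}$.

At this value, $\mathcal K_i$ is the moment generating function of $(1-\chi_1^2)/2$. Also $I_i=1/2$, so $V_n\to k!\,2^{-k}$. By Theorem 4.1(ii), under the null and with $n/T^k\to\rho$,
$$\mathcal W^{\mathfrak p}\overset d\to\chi^2_1\Big(\rho\,\frac{\{\mathbb E(\chi_1^2-1)^k\}^2}{2^k\,k!}\Big).$$
All cumulants of $\chi_1^2$ are positive, so the noncentrality is positive for every $k\ge2$. It equals $\rho/2$ for $k=2$, in agreement with Schumann (2026). It equals $4\rho/3$ for $k=3$ and $75\rho/8$ for $k=4$.
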